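# Invariant Scattering and Amenable Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scattering operator iterates on wavelet convolutions and moduli, and averages the result. Mallat showed that it yields invariants on $\mathbb R^n$ and on compact Lie groups. We determine the second countable locally compact groups on which this is possible. A non-compact group carries wavelets whose scattering preserves the $\mathbf L^2$ norm and becomes translation invariant if and only if it is amenable. The wavelets can then be chosen so that the limit metric vanishes only between translates, up to a constant phase. If the group is also a connected Lie group, this metric can be made Lipschitz continuous to small $\mathbf C^2$ deformations, for signals of any positive Sobolev regularity. We also find when the choice of wavelets is irrelevant. All unitary wavelet transforms with a positive window give a norm preserving scattering exactly when the identity has a compact conjugation invariant neighborhood. On a connected group, all wavelet banks give a norm preserving and invariant scattering exactly when the commutator subgroup is relatively compact.

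## 1 Introduction

A metric used for classification should ignore the transformations that leave the classes unchanged, and little else. Mallat [14] builds such metrics by filtering with wavelets, taking moduli, iterating, and averaging with a window $A_J$. The resulting operator $S_J$ is contractive. As the window widens, its distances decrease to a limit

$$d(f,h)=\lim_{J\to\infty}\|S_Jf-S_Jh\| .$$

On $\mathbb R^n$, for admissible wavelets, he proves norm preservation, translation invariance and stability to deformations. On a compact Lie group, he obtains invariance by integrating over the group. Most groups of geometric transformations are neither Abelian nor compact. We ask on which groups the same algorithm produces invariants, and how much information it has to lose.

Scattering has been extended to rigid motions [18], finite groups [1], Abelian groups [8] and measure spaces [4]. Related kernel networks on groups are studied in [2]. On $\mathbb R^n$, invariance holds under weaker hypotheses [6], and energy decay has been studied in detail [7, 20]. Getter [9] recently proved that norm preservation on $\mathbb R^n$ needs no admissibility condition. To our knowledge, no criterion was known for the invariance of $d$ on a general group.

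The difficulty is that a group has two sides. A convolution which commutes with left translations averages on the right. A wide window thus makes the output insensitive to right translations, whereas left translations are the ones to remove. This is a real obstruction. Section 2.3 shows that Laplacian wavelets, which Mallat uses on compact groups, already fail on the group of translations and dilations of the line.

The main result is Theorem 1, in Section 3. A non-compact group has a norm preserving invariant scattering if and only if it is amenable. In that case one can obtain

$$d(f,h)=0\iff h\text{ is a translate of }f,\text{ multiplied by a constant of modulus }1 .$$

This covers rigid motions, similarities, the Heisenberg, Galilei and shearlet groups, and all solvable groups. It excludes $SL_2(\mathbb R)$, the Lorentz group and the full affine group of the plane. The theorem also applies to images. For the similarity group $G$, Calderón's formula embeds $\mathbf L^2(\mathbb R^n)$ isometrically and covariantly in $\mathbf L^2(G)$.

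The proof adds coarse scales one at a time. A modulus applied to complex Gaussian coefficients halves the squared distance between vectors of equal length. Amenability allows us to make the local energies of a signal and of its translate nearly equal. The inductive choice of averages follows the construction of random walks with trivial boundary by Kaimanovich and Vershik [12] and Rosenblatt [16].

Section 4 adds deformation stability on connected amenable Lie groups. It holds for signals in $\mathbf H^s$ with any $s>0$, and for deformations that are $\mathbf C^2$ close to a translation. Section 5 studies arbitrary wavelets. It finds the exact class of groups to which Getter's theorem extends, for positive windows. It also shows that the connected groups on which every wavelet bank works are the extensions of an Abelian group by a compact normal subgroup. These are built from the two cases of [14].

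These results have limits. The coarse wavelets are not explicit, and we give neither a convergence rate nor a lower Lipschitz bound. Amenability is needed for invariants obtained by averaging, but not for other invariants such as max filters [3].

## 2 Scattering on a Group

Sections 2.1 and 2.2 transpose Mallat's definitions to a general group. Section 2.3 describes what can prevent invariance.

### 2.1 Wavelet Banks

Throughout, $G$ is a second countable locally compact group, with identity $e$, left Haar measure $dx$ and modular function $\Delta$. Signals are complex functions in $\mathbf L^2(G)$. Operators and moduli act componentwise on families $u=(u_p)$, and $\|u\|^2=\sum_p\|u_p\|^2$. The translations

$$T_gf(x)=f(g^{-1}x),\qquad R_gf(x)=\Delta(g)^{1/2}f(xg)$$

are commuting unitary representations, and both commute with the modulus. Their matrix coefficients vanish at infinity. If $G$ is not compact, they thus have no non-zero invariant vector.

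For $k\in\mathbf L^1(G)$ we write $R(k)=\int k(y)R_y\,dy$, and likewise $T(k)$. Then $R(k)R(k')=R(k\star k')$, $R_gR(k)=R(T_gk)$ and $R(k)^*=R(k^*)$, where $k^*(y)=\Delta(y)^{-1}\overline{k(y^{-1})}$.

**Definition 1** *A wavelet transform consists of a window $A=R(\phi)$, where $\phi$ is a probability density, and of countably many wavelets $W_\lambda=R(\psi_\lambda)$ with $\psi_\lambda\in\mathbf L^1(G)$, such that*

$$\|Af\|^2+\sum_\lambda\|W_\lambda f\|^2=\|f\|^2\quad\text{for all }f. \tag{1}$$

*A wavelet bank is a sequence of wavelet transforms $(A_J,\{W_\lambda\}_{\lambda\in\Lambda_J})$, $J\ge0$, with $\Lambda_J\subset\Lambda_{J+1}$ and*

$$\lim_{J\to\infty}\|(R_g-I)A_J\|=0\quad\text{for all }g\in G. \tag{2}$$

On $\mathbb R^n$, unitary dyadic wavelets with a positive scaling function form a bank.

We shall often use the following remark. If $\mu=\mu^*$ is a probability density, then

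$$\langle(I-R(\mu))u,u\rangle=\frac12\int\mu(y)\|R_yu-u\|^2dy. \tag{3}$$

Suppose that $\mu\ge c>0$ on $V\cup gV$, with $|V|>0$. Squaring the inequality $\|R_gu-u\|\le\|R_{gy}u-u\|+\|R_yu-u\|$ and integrating over $y\in V$ gives

$$\|R_gu-u\|^2\le\frac8{c|V|}\langle(I-R(\mu))u,u\rangle . \tag{4}$$

The same holds with $T$ in place of $R$. If the operator $R(\mu)$ is positive, (4) and the spectral theorem give $\|(R_g-I)R(\mu)^J\|\to0$. This limit extends to the group generated by such elements $g$.

### 2.2 The Limit Metric

Given a wavelet transform, let $Uf=(|W_\lambda f|)_\lambda$. The iterate $U^mf$ has one component $U(p)f$ for each path $p=(\lambda_1,\dots,\lambda_m)$. The scattering of $f$ is $Sf=(AU^mf)_{m\ge0}$. By (1),

$$\|U^mf\|^2=\|AU^mf\|^2+\|U^{m+1}f\|^2, \tag{5}$$

so $\|Sf\|=\|f\|$ if and only if $\|U^mf\|\to0$. As in [14], the maps $U$ and $S$ are contractive, because the modulus is. They commute with $T_g$, and hence

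$$\|T_gU^mf-U^mf\|\le\|T_gf-f\| . \tag{6}$$

For a bank, $S_J$ is the scattering at scale $J$, and $P_J$ is the set of finite paths in $\Lambda_J$, including the empty one. Cutting each path of $P_{J+1}$ at its first index outside $\Lambda_J$ gives

$$S_{J+1}f=\Big(A_{J+1}U(p)f,\ \ S_{J+1}|W_\lambda U(p)f|\Big)_{p\in P_J,\ \lambda\in\Lambda_{J+1}\setminus\Lambda_J}. \tag{7}$$

Since $S_{J+1}$ is contractive, (1) and (7) show that $\|S_Jf-S_Jh\|$ decreases with $J$. Its limit is the pseudo-metric $d(f,h)\le\|f-h\|$. We call a bank *norm preserving* if $\|S_Jf\|=\|f\|$ for all $J$ and $f$. We call it *invariant* if $d(f,T_gf)=0$ for all $f$ and $g$.

### 2.3 Obstructions to Invariance

By Reiter's criterion [15], $G$ is amenable if and only if there are probability densities $\beta_n$ such that $\|T_g\beta_n-\beta_n\|_1\to0$ uniformly on compact sets. The necessity of amenability is the easy half of our result.

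**Proposition 1** *If some bank and some $f$ satisfy $d(f,0)>0$ and $d(f,T_gf)=0$ for all $g$, then $G$ is amenable.*

*Proof:* Let $\beta_J=\|S_Jf\|^{-2}\sum_{p\in P_J}|A_JU(p)f|^2$. The Cauchy-Schwarz inequality gives

$$\|T_g\beta_J-\beta_J\|_1\le2\,\|S_JT_gf-S_Jf\|/d(f,0).$$

The right side is continuous in $g$ and decreases to $0$. By Dini's theorem it converges uniformly on compact sets. $\square$

Two examples show that natural wavelets can fail on amenable groups.

*Translations and dilations.* Identify the group of maps $x\mapsto ax+b$, $a>0$, with the hyperbolic half-plane. Suppose that all the filters of a bank are functions of the hyperbolic Laplacian. Then $S_J$ commutes with the isometry group $PSL_2(\mathbb R)$. Let $f\neq0$ be radial about the point $i$. Every such isometry acts on $f$ as some $T_g$ does. If the bank were norm preserving and invariant, the densities $\beta_J$, lifted to $PSL_2(\mathbb R)$, would satisfy Reiter's criterion. This is impossible because $PSL_2(\mathbb R)$ is not amenable.

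*Diffusion wavelets.* Let $G$ be discrete, and let $\mu$ be a symmetric probability with finite generating support and $\mu(e)\ge1/2$. Set $P=R(\mu)$ and $A_J=P^J$. With the wavelets $\mu(y)^{1/2}(R_y-P)P^j$, $j<J$, this is a bank. It preserves norms by (5), because $\|A_Ju\|\ge2^{-J}\|u\|$ for $u\ge0$. We have the pointwise identity

$$|Pw|^2+\sum_y\mu(y)|R_yw-Pw|^2=P|w|^2 .$$

The scattering thus conserves $\sum_x\eta(x)|f(x)|^2$ whenever $\eta$ is bounded and $P\eta=\eta$. Hence $|\eta(g)-\eta(e)|\le2\|\eta\|_\infty\,d(\delta_g,\delta_e)$. Non-constant functions $\eta$ exist on the amenable lamplighter group over $\mathbb Z^3$ [12].

## 3 Invariant Scattering on Amenable Groups

The following theorem is the main result of the paper.

**Theorem 1** *If $G$ is not compact, the following properties are equivalent.*

1. *$G$ is amenable.*
2. *Some wavelet bank and some $f$ satisfy $d(f,0)>0$ and $d(f,T_gf)=0$ for all $g\in G$.*
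3. *There is a norm preserving wavelet bank such that, for all $f,h\in\mathbf L^2(G)$,*
$$d(f,h)=0\iff h=c\,T_gf\ \text{ for some }g\in G\text{ and }|c|=1. \tag{8}$$

*When they hold, any wavelet transform with an injective window and a norm preserving scattering can be used as the scale $J=0$ in 3. Each further scale adds finitely many wavelets, which are finite linear combinations of translates of $\phi_0$.*

Property 3 implies 2, which implies 1 by Proposition 1. We now suppose that $G$ is amenable and not compact. The next proposition, proved in Appendix A, provides a first scale.

**Proposition 2** *Every group $G$ has a wavelet transform with an injective window and a norm preserving scattering. The window can be chosen to be a positive operator whose density is bounded below near $e$.*

### 3.1 Refinements

A *finite filter* is a finite sum $\sum_kb_kR_{y_k}$. A *refinement* is a finite family of finite filters $B_0,\dots,B_r$ such that $\sum_iB_i^*B_i=I$ and $B_0$ is a convex combination of right translations. It defines a new scale, with the window $A_{J+1}=B_0A_J$ and the new wavelets $B_iA_J$, $i\ge1$.

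**Lemma 1** *If $S_J$ preserves norms, then so does $S_{J+1}$. Moreover, with $w=S_Jf$ and $w'=S_Jh$,*

$$\|S_{J+1}f-S_{J+1}h\|^2\le\|B_0(w-w')\|^2+\sum_{i\ge1}\big\||B_iw|-|B_iw'|\big\|^2. \tag{9}$$

*Proof:* Inequality (9) follows from (7) and contraction. Let $\ell(f)=\|f\|^2-\|S_{J+1}f\|^2$, and let $\ell_*\le1$ be the supremum of $\ell(u)$ over $u\ge0$ of norm $1$. If $S_J$ preserves norms, (7) gives

$$\ell(f)=\sum_{p\in P_J}\sum_{i\ge1}\ell\big(|B_iA_JU(p)f|\big)\le\ell_*\big(\|f\|^2-\|B_0S_Jf\|^2\big).$$

If $f\ge0$ then $S_Jf\ge0$. Hence $\|B_0S_Jf\|\ge b\|f\|$, where $b>0$ is any weight of $B_0$. Thus $\ell_*\le(1-b^2)\ell_*$, so $\ell_*=0$, and $\ell(f)=0$ for every $f$. $\square$

### 3.2 Invariance

The next lemma is a finite version of a property of Gaussian random features, of the kind used for kernels in [5]. It is proved in Appendix B.

**Lemma 2** *For all $N$ and $\delta>0$, there is a finite Parseval frame $(e_i)$ of $\mathbb C^N$ such that, for all $a,b\in\mathbb C^N$,*

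$$\sum_i\big(|\langle a,e_i\rangle|-|\langle b,e_i\rangle|\big)^2\le\tfrac12|a-b|^2+\tfrac12(|a|-|b|)^2+\delta|a||b| .$$

Amenability makes the second term negligible. One refinement then removes a fixed fraction of the distance between translates.

**Lemma 3** *Let scale $J$ be given, with a finite set $\mathcal F\subset\mathbf L^2(G)$, a compact set $Q\subset G$ and $\epsilon>0$. There is a refinement, in which $B_0$ gives a weight at least $2/3$ to $I$, such that for $f\in\mathcal F$ and $g\in Q$*

$$\|S_{J+1}T_gf-S_{J+1}f\|^2\le\tfrac56\|S_JT_gf-S_Jf\|^2+\epsilon, \tag{10}$$

$$\|T_g\phi_{J+1}-\phi_{J+1}\|_1\le\tfrac23\|T_g\phi_J-\phi_J\|_1+\epsilon. \tag{11}$$

*Proof:* For points $y_1,\dots,y_N$ to be chosen, put

$$M=\frac1N\sum_kR_{y_k},\qquad \sigma_w^2=\frac1N\sum_k|R_{y_k}w|^2,\qquad \mathbf aw=\frac1{\sqrt N}\big((R_{y_k}-M)w\big)_{k\le N}.$$

At each point, $\mathbf aw$ is a vector of $\mathbb C^N$ with $|\mathbf aw|^2=\sigma_w^2-|Mw|^2$. With the frame $(e_i)_{i\ge2}$ of Lemma 2, define

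$$B_0=\frac{2I+M}3,\qquad B_1=\frac{\sqrt2}3(I-M),\qquad B_iw=\frac1{\sqrt3}\langle\mathbf aw,e_i\rangle_{\mathbb C^N}.$$

Then $\sum_i|B_iw|^2=\frac23|w|^2+\frac13\sigma_w^2$, so this is a refinement.

Let $w=S_Jf$ and $v=w-T_gw$. We apply Lemma 2 at each point of each component in (9). The left side of (10) is then at most

$$\|v\|^2-\tfrac16\|\mathbf av\|^2+\tfrac16\big\||\mathbf aw|-T_g|\mathbf aw|\big\|^2+\delta\|w\|^2 .$$

We have $\|\mathbf av\|^2=\|v\|^2-\|Mv\|^2$, $\|Mv\|\le2\|Mw\|$ and $\big||\mathbf aw|-\sigma_w\big|\le|Mw|$. Moreover $\|\sigma_w-T_g\sigma_w\|^2\le\|\sigma_w^2-T_g\sigma_w^2\|_1$, where the $\mathbf L^1$ norms are summed over components. The window is $\phi_{J+1}=\frac23\phi_J+\frac13\phi'$, with $\phi'=\frac1N\sum_kT_{y_k}\phi_J$. Since $\delta$ is arbitrary, it remains to make

$$\|Mw\|,\qquad\|\sigma_w^2-T_g\sigma_w^2\|_1,\qquad\|\phi'-T_g\phi'\|_1 \tag{12}$$

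small for $f\in\mathcal F$ and $g\in Q$.

Let $\beta_n$ be a Reiter sequence. Replacing it by $\beta_n\star\beta_n^*$, we may suppose that $\beta_n=\beta_n^*$. Draw the $y_k$ independently with density $\beta_n$. The law of large numbers in separable Banach spaces gives, almost surely as $N\to\infty$,

$$Mw\to R(\beta_n)w,\qquad\sigma_w^2\to|w|^2\star\beta_n,\qquad\phi'\to\beta_n\star\phi_J ,$$

in the norms of (12). It is thus enough to check that these three limits have the required properties for large $n$.

First, $\|R(\beta_n)(R_y-I)\|\to0$ for each $y$, as is seen by taking adjoints. The ranges of the operators $R_y-I$ span a dense subspace, because $R$ has no invariant vector. Hence $R(\beta_n)w\to0$.

Second, for $\rho\in\mathbf L^1(G)$,

$$\Big\|\rho\star\beta_n-\Big(\int\rho\Big)\beta_n\Big\|_1\le\int|\rho(x)|\,\|T_x\beta_n-\beta_n\|_1dx\to0 .$$

Summing over the components of $w$ by dominated convergence shows that $|w|^2\star\beta_n$ becomes invariant under $T_g$, uniformly for $g\in Q$.

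Third, $\|T_g(\beta_n\star\phi_J)-\beta_n\star\phi_J\|_1\le\|T_g\beta_n-\beta_n\|_1$. $\square$

We can now construct the bank. Let $(f_n)$ be dense in $\mathbf L^2(G)$, and let the compact sets $Q_J$ increase to $G$. Let $\mathcal B$ be the space of finite filters whose coefficients have sum zero. Consider its non-zero elements with coefficients in $\mathbb Q+i\mathbb Q$ and points $y_k$ in a fixed countable dense set. List them as $(C_J)_{J\text{ odd}}$, each one appearing infinitely often. In all our refinements, $B_0$ will give a weight at least $2/3$ to $I$.

*If $J$ is even*, we apply Lemma 3 with $\mathcal F=\{f_0,\dots,f_J\}$, $Q=Q_J$ and $\epsilon=3^{-J}$.

*If $J$ is odd*, write $A_J=F_JA_0$, where $F_J$ is the product of the previous filters $B_0$. Each factor is inverted by a Neumann series, so $F_J^{-1}$ is a norm limit of finite filters. There is thus a non-zero $B=\sum_{k=0}^Nb_kR_{y_k}$ in $\mathcal B$, with $y_0=e$, such that

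$$\|BA_J-C_JA_0\|\le1/J. \tag{13}$$

Choose positive weights $\pi_k$ of sum $1$, with $\pi_0\ge1-3^{-J}$. The vectors $(\sqrt{\pi_k})_k$ and $(b_k/\sqrt{\pi_k})_k$ are orthogonal. After normalization they are the rows $0$ and $1$ of a unitary matrix $(m_{ik})$. The filters $B_i=\sum_km_{ik}\sqrt{\pi_k}R_{y_k}$ form a refinement in which $B_1$ is proportional to $B$.

An odd step increases $\|T_g\phi_J-\phi_J\|_1$ by at most $2\cdot3^{-J}$. Together with (11), this proves (2). Lemma 1 shows that the bank is norm preserving. Letting $J\to\infty$ in (10) gives

$$d(f_n,T_gf_n)^2\le\tfrac56\,d(f_n,T_gf_n)^2 ,$$

so these distances vanish. By density and contraction, the bank is invariant.

### 3.3 Separation of Orbits

It remains to prove (8). The differences $T_gf-f$ span a dense subspace, and invariance gives $\|A_J(T_gf-f)\|\to0$. Hence $A_Jf\to0$ for every $f$. If $|c|=1$, then $S_J(cf)$ and $S_Jf$ differ only on the empty path, so $d(f,cf)=0$. This proves one implication of (8).

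Conversely, suppose that $d(f,h)=0$. Then $\|f\|=\|h\|$, and we may assume that $f\ne0$. For a path $p\in P_J$, the family $S_JU(p)f$ is part of $S_Jf$, and its norm is $\|U(p)f\|$. Letting $J\to\infty$ gives $\|U(p)f\|=\|U(p)h\|$. We only use paths of length two.

The map $y\mapsto R_yA_0$ is norm continuous. By (13), each element of $\mathcal BA_0$ is therefore a norm limit of multiples of wavelets. It follows that

$$\big\|\,C\,|Bf|\,\big\|=\big\|\,C\,|Bh|\,\big\| \tag{14}$$

for $B,C\in\mathcal BA_0$, and hence for $B,C$ in its strong closure. This closure is a left ideal of the von Neumann algebra $\mathcal R$ generated by the $R_y$. It thus equals $\mathcal R\Pi$ for a projection $\Pi$. If $\Pi u=0$, then $A_0u$ is invariant under $R$, so $A_0u=0$ and $u=0$. Hence $\Pi=I$, and (14) holds for all $B,C\in\mathcal R$.

For $B,B'\in\mathcal R$, let

$$\Theta(y)=\langle|Bf|,R_y|B'f|\rangle-\langle|Bh|,R_y|B'h|\rangle .$$

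This function is real and continuous, and vanishes at infinity. Taking $C=I$ and $C=I+R_y$ in (14) shows that $\Theta=0$ when $B=B'$. We apply this to the single filter $B+R_aB'$, with $a\to\infty$. Its two parts become disjoint:

$$\big\|\,|Bf+R_aB'f|-|Bf|-R_a|B'f|\,\big\|^2\le4\langle|Bf|,R_a|B'f|\rangle\to0,$$

and likewise for $h$. Expanding the inner products, the diagonal terms cancel and we obtain

$$\lim_{a\to\infty}\ \sup_g|\Theta(ga)+\Theta(g^{-1}a)|=0 .$$

Replace $a$ by $ya$ and take $g=ya^{-1}y^{-1}$. This gives $\Theta(ya^2)\to-\Theta(y)$. The next lemma, proved in Appendix C, shows that $\Theta=0$.

**Lemma 4** *Let $G$ be non-compact and $\Theta\in C_0(G)$. If $\lim_{a\to\infty}\Theta(ya^2)=-\Theta(y)$ for every $y$, then $\Theta=0$.*

In particular $\int|Bf||f|=\int|Bh||h|$ for all $B\in\mathcal R$. Choose $k_n\in C_c(G)$ such that the functions $k_n\Delta^{1/2}$ are dense in $\mathbf L^2(G)$. Let $\xi_n=R(k_n)f/f$ and $\xi_n'=R(k_n)h/h$, where the denominators are not zero. For all finitely supported complex sequences $(z_n)$,

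$$\int\Big|1+\sum_nz_n\xi_n\Big|\,|f|^2dx=\int\Big|1+\sum_nz_n\xi_n'\Big|\,|h|^2dx .$$

Rudin's equimeasurability theorem [17] states that this identity, for integrable functions on finite measure spaces, forces $(\xi_1,\dots,\xi_n)$ and $(\xi'_1,\dots,\xi'_n)$ to have the same distribution, for each $n$. The maps $\xi=(\xi_n)$ and $\xi'=(\xi_n')$ thus induce the same measure on $\mathbb C^{\mathbb N}$. For Borel representatives of $f$ and $h$, their ranges are analytic sets of full measure, so they meet. If $\xi(x)=\xi'(x')$, then for all $n$

$$\int k_n(y)\Delta(y)^{1/2}\Big(\frac{f(xy)}{f(x)}-\frac{h(x'y)}{h(x')}\Big)dy=0 .$$

Hence $h=cT_{x'x^{-1}}f$, and $|c|=1$ because $\|f\|=\|h\|$. This ends the proof of Theorem 1. $\square$

## 4 Deformation Stability on Lie Groups

Since $d(f,h)\le\|S_0f-S_0h\|$, the limit metric inherits the stability of the first scale. On a Lie group we build this scale from the heat semigroup, following Stein [19].

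Let $G$ be a connected Lie group of dimension $\nu$. An orthonormal basis $(X_i)$ of its Lie algebra $\mathfrak g$ defines a left invariant Riemannian metric. The positive operator $\mathcal L=-\sum_idR(X_i)^2$ differs from the Laplace-Beltrami operator by a constant. Each $e^{-t\mathcal L}$ is of the form $R(\phi)$ for a probability density $\phi$. We set $\|f\|_{\mathbf H^s}^2=\langle(I+\mathcal L)^sf,f\rangle$. For a $\mathbf C^2$ map $\tau:G\to\mathfrak g$, let

$$D_\tau f(x)=f(x\exp\tau(x)),\qquad|\tau|_{\mathbf C^2}=|\tau|_\infty+\max_i|X_i\tau|_\infty+\max_{i,j}|X_iX_j\tau|_\infty .$$

**Theorem 2** *Let $G$ be a non-compact, connected, amenable Lie group. There are a norm preserving bank satisfying (8) and a number $\epsilon_0>0$ with the following property. For each $0<s<1$ there is $C_s$ such that, if $f\in\mathbf H^s$, $g\in G$ and $|\tau|_{\mathbf C^2}\le\epsilon_0$, then*

$$d(f,T_gD_\tau f)\le C_s\,\|f\|_{\mathbf H^s}\,|\tau|_{\mathbf C^2}. \tag{15}$$

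Contraction alone would give (15) only for $s\ge1$, which excludes signals with edges.

*Proof:* Let $t_j=2^{-j}$ and $A_0=e^{-\mathcal L/2}$, which is injective. The wavelets of the first scale are

$$W_{0,k}=A_0(I-e^{-\mathcal L})^{k/2}\quad(1\le k<2\nu),$$

$$W_{j,k}=\binom{2\nu}k^{1/2}e^{-kt_j\mathcal L/2}(I-e^{-t_j\mathcal L})^\nu\quad(j\ge1,\ 1\le k\le2\nu).$$

Their kernels are integrable, because the binomial series of $(1-z)^{1/2}$ converges absolutely for $|z|\le1$. For $j\ge1$ we have $\sum_kW_{j,k}^2=\omega(t_j\mathcal L)$, where

$$\omega(z)=(1-e^{-2z})^{2\nu}-(1-e^{-z})^{2\nu}\le(2z)^{2\nu}.$$

These terms telescope to $(I-e^{-\mathcal L})^{2\nu}$, while $A_0^2+\sum_kW_{0,k}^2=I-(I-e^{-\mathcal L})^{2\nu}$. This proves (1).

*Energy decay.* As in Waldspurger's theorem on the line [20], the energy of Sobolev signals decays exponentially with depth. We show that for some $\theta<1$, depending on $s$,

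$$\|U^mf\|\le C\theta^m\|f\|_{\mathbf H^s}. \tag{16}$$

Let $\mathcal E(u)=\sum_{j\ge0}2^{js}\langle(I-e^{-t_j\mathcal L})u,u\rangle$, so that $\mathcal E(u)+\|u\|^2$ is equivalent to $\|u\|^2_{\mathbf H^s}$. Heat kernels are positive, so a modulus decreases each term of $\mathcal E$.

The metric is complete and its Ricci curvature is bounded. The Harnack inequality of Li and Yau [13] then gives $c>0$ such that

$$e^{-Kt\mathcal L}v\ge cK^{-\nu}e^{-t\mathcal L}v\quad\text{for }v\ge0,\ K\ge1,\ Kt\le1 .$$

Let $K=2^l$ and $w=W_{j,k}u$ with $j\ge l\geq 1$. Keeping only the term of index $j-l$ in $\mathcal E$ gives

$$\mathcal E(w)-\mathcal E(|w|)\ge K^{-s}2^{js}\big\langle(cK^{-\nu}e^{-t_j\mathcal L}-e^{-Kt_j\mathcal L})w,w\big\rangle .$$

The wavelets commute with $\mathcal L$, so $\sum_\lambda\mathcal E(W_\lambda u)\le\mathcal E(u)$. Summing over $j$ and $k$ yields $\mathcal E(Uu)\le\mathcal E(u)-K^{-s}\langle\gamma(\mathcal L)u,u\rangle$, where

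$$\gamma(\xi)=\sum_{j\ge l}2^{js}\omega(t_j\xi)\big(cK^{-\nu}e^{-t_j\xi}-e^{-Kt_j\xi}\big)\ge\xi^s\big(c'K^{-\nu}\mathbf 1_{\xi\ge K}-C'K^{s-2\nu}\big).$$

Here the positive part is bounded below by the term with $1\le t_j\xi<2$, and the negative part is estimated with $\omega(z)\le(2z)^{2\nu}$. The constants do not depend on $K$.

Since $s<\nu$, we can fix $K$ so that $\gamma(\xi)\ge c''\xi^s$ for $\xi\ge K$. For $\kappa$ large, $\kappa e^{-\xi}+K^{-s}\gamma(\xi)$ then dominates a positive multiple of $(1+\xi)^s$ on $[0,\infty)$. By (5), the quantity $\mathcal E(u)+\kappa\|u\|^2$ decreases by a fixed factor when $u$ is replaced by $Uu$. This proves (16).

By density and contraction, $\|U^mf\|\to0$ for all $f\in\mathbf L^2(G)$. Theorem 1 thus extends this scale to a norm preserving bank satisfying (8).

*Commutators.* Let $\epsilon=|\tau|_{\mathbf C^2}$ and $\varphi(x)=x\exp\tau(x)$. In the frame $(X_i)$, the differential of $\varphi$ is $I+O(\epsilon)$, and its derivatives are $O(\epsilon)$. For small $\epsilon$, the map $\varphi$ is a proper local diffeomorphism homotopic to the identity, and hence a diffeomorphism. The operator $D=|\det d\varphi|^{1/2}D_\tau$ is unitary, commutes with the modulus, and satisfies $\|D-D_\tau\|\le C\epsilon$.

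Let $\mathcal L'=D^*\mathcal LD$. Integration along the curves $r\mapsto x\exp(r\tau(x))$ and the chain rule give, in the sense of forms,

$$\|Du-u\|\le C\epsilon\|u\|_{\mathbf H^1},\qquad|\langle(\mathcal L'-\mathcal L)u,v\rangle|\le C\epsilon\|u\|_{\mathbf H^1}\|v\|_{\mathbf H^1}. \tag{17}$$

If $W$ is $A_0$ or one of the $W_{0,k}$, it is self-adjoint and bounded from $\mathbf L^2$ to $\mathbf H^1$. Hence $\|W(D-I)\|=\|(D-I)W\|\le C\epsilon$.

The other wavelets are fixed linear combinations of operators $e^{-at_j\mathcal L}$ with $1/2\le a\le2\nu$. For $t\le2\nu$, Duhamel's formula, (17) and the bound $\|e^{-t\mathcal L'}v\|_{\mathbf H^1}\le Ct^{-1/2}\|v\|$ give

$$\|(e^{-t\mathcal L'}-e^{-t\mathcal L})u\|\le C\epsilon\int_0^1\frac{(rt)^{1/2}\|e^{-rt\mathcal L}u\|_{\mathbf H^1}}{\sqrt{r(1-r)}}\,dr .$$

By the spectral theorem, the squares of the numerators, summed over $t=at_j$, are at most $C\|u\|^2$, uniformly in $r$. Minkowski's inequality now gives

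$$\sum_\lambda\|W_\lambda Du-DW_\lambda u\|^2\le C\epsilon^2\|u\|^2,\quad\text{and hence}\quad\|UDu-DUu\|\le C\epsilon\|u\| .$$

*Conclusion.* We propagate this bound through the layers as in [14]. Since $S_0u=(A_0u,S_0Uu)$ and $S_0$ is contractive,

$$\|S_0Du-S_0u\|\le C\epsilon\|u\|+\|S_0DUu-S_0Uu\| .$$

Iterating and using (16) gives $\|S_0Df-S_0f\|\le C\epsilon\sum_m\|U^mf\|\le C_s\epsilon\|f\|_{\mathbf H^s}$. Since $\|D-D_\tau\|\le C\epsilon$ and $d(D_\tau f,T_gD_\tau f)=0$, this proves (15). $\square$

## 5 Arbitrary Wavelets

The wavelets of Section 3 are adapted to the group. We now ask on which groups no adaptation is needed. The answer depends on how far left and right translations differ.

### 5.1 Norm Preservation

**Theorem 3** *Every wavelet transform on $G$ has a norm preserving scattering if and only if $e$ has a compact conjugation invariant neighborhood. If there is no such neighborhood, then for any wavelet transform and any $\epsilon>0$ one can translate the wavelets into $R_{a_\lambda}W_\lambda$ so that $\|Sf\|^2\le\epsilon$ for some $f$ of norm $1$.*

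*Proof:* The first half extends Getter's argument on $\mathbb R^n$ [9]. Let $V$ be a symmetric, compact, invariant neighborhood. Then $G$ is unimodular and $T(\mathbf 1_V)=R(\mathbf 1_V)$.

Let $u_m=U^mf$, which is non-negative for $m\ge1$, and suppose that $\|u_m\|^2$ decreases to $\alpha>0$. By (6), there is a neighborhood $V_0\subset V$ of $e$ on which $\langle T_gu_m,u_m\rangle\ge\alpha/2$ for all $m$. Elsewhere this coefficient is non-negative. Therefore

$$\langle R(\mathbf 1_V)u_m,u_m\rangle\ge\alpha|V_0|/2 .$$

There is $k\ge0$ in $C_c(G)$ with $k\star\phi\ge\mathbf 1_V$. By positivity, $\|R(\mathbf 1_V)u_m\|\le\|k\|_1\|Au_m\|$, which tends to $0$ by (5). This contradiction proves norm preservation.

Suppose now that there is no compact invariant neighborhood. We claim that $\inf_a|Q\cap aQa^{-1}|=0$ for every compact $Q$. This is clear if $G$ is not unimodular. If it is unimodular, conjugation acts unitarily on $\mathbf L^2(G)$. Let $\eta$ be the element of least norm in the closed convex hull of the conjugates of $\mathbf 1_Q$. It is conjugation invariant, and it is not zero if the infimum is positive. In that case $\{g:\langle T_g\eta,\eta\rangle\ge\|\eta\|^2/2\}$ would be a compact invariant neighborhood. The claim follows.

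For $k,u\in C_c(G)$ and $Q$ large enough,

$$\|R(k)R_au\|^2=\int(k^*\star k)(y)\langle R_{a^{-1}ya}u,u\rangle\,dy\le C\,|Q\cap aQa^{-1}| .$$

By density, given finitely many $k\in\mathbf L^1$ and $u\in\mathbf L^2$, one element $a$ makes all the norms $\|R(k)R_au\|$ as small as we wish. In particular there is $f$ of norm $1$ with $\|Af\|^2\le\epsilon/2$.

Number the wavelets $W_1,W_2,\dots$, and choose the $a_n$ inductively. Translating wavelets does not affect (1). There are finitely many strictly increasing paths $p=(p',n)$ ending at $n$. For these, $U(p)f=R_{a_n}|W_nU(p')f|$, where $U(p')f$ is already determined. We choose $a_n$ so that

$$\sum_p\Big(\|AU(p)f\|^2+\sum_{l\le n}\|W_lU(p)f\|^2\Big)\le2^{-n-1}\epsilon .$$

Any path that is not strictly increasing begins with such a $p$, for some $n$, followed by an index $l\le n$. All the paths with this beginning contribute at most $\|W_lU(p)f\|^2$ to $\|Sf\|^2$. Hence $\|Sf\|^2\le\epsilon$. Wavelet transforms exist by Proposition 2, so the equivalence follows. $\square$

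### 5.2 Invariance for Every Bank

The next theorem covers Abelian groups, compact groups and their products. On $\mathbb R^n$ it requires no admissibility condition, dilation structure or frequency localization of the wavelets.

**Theorem 4** *If each compact subset of $G$ lies in a compact conjugation invariant set, then every wavelet bank is norm preserving and invariant.*

*Proof:* Norm preservation follows from Theorem 3. For invariance, we show that deep layers evolve almost linearly. In a linear evolution, wavelets remove low frequencies much faster than the others. This is incompatible with positivity unless the other frequencies are absent.

Let $u_n=U^nf$, where $U$ now uses all the wavelets of $\bigcup_J\Lambda_J$. It is still contractive and satisfies (6). For a bounded self-adjoint operator $X$, let

$$\delta_n(X)=\sum_w\big|\langle X|w|,|w|\rangle-\langle Xw,w\rangle\big| ,$$

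where $w$ runs over the functions $W_\lambda U(p)f$ with $p$ of length $n$. Suppose that $X=T(k)$ with $k=k^*\ge0$. Each difference is then non-negative. Since $X$ commutes with the wavelets and $\sum_\lambda W_\lambda^*W_\lambda\le I$,

$$\delta_n(X)\le\langle Xu_{n+1},u_{n+1}\rangle-\langle Xu_n,u_n\rangle+\|X\|\big(\|u_n\|^2-\|u_{n+1}\|^2\big).$$

This telescopes, so $\delta_n(X)\to0$. In general $\delta_n(X)\le2\|X\|\|f\|^2$. Hence $\delta_n(X)\to0$ on the norm closed real span $\mathcal X$ of these operators and of $I$.

Every compact set lies in an open, relatively compact, symmetric, invariant neighborhood $Q$ of $e$. Let $z=|Q|^{-2}\mathbf 1_Q\star\mathbf 1_Q$ and $Z_Q=T(z)=R(z)$. This operator commutes with all translations, and $0\le Z_Q\le I$. The function $z$ is continuous and positive on the open set $Q^2\supset\overline Q$. By (4) and (2),

$$\|T_gu-u\|^2+\|R_gu-u\|^2\le C_Q\langle(I-Z_Q)u,u\rangle\ \ (g\in Q),\qquad\lim_J\|(I-Z_Q)A_J\|=0. \tag{18}$$

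The following lemma is proved in Appendix D.

**Lemma 5** *If $\chi\ge0$ is continuous on $[0,1]$ and equals $1$ near $1$, there is $C$ such that $\langle Z_Qv,v\rangle\le C\langle\chi(Z_Q)v,v\rangle$ for all $v\ge0$.*

Fix such a neighborhood $Q'$, a probability density $k\in C_c(G)$, and a continuous function $0\le\eta\le1$ vanishing near $1$. Let $Y=T(k)^*\eta(Z_{Q'})T(k)$, which belongs to $\mathcal X$. By (18), we can fix $J$ such that $\|A_Ju\|^2\le\frac12\|u\|^2$ on the range of $\eta(Z_{Q'})^{1/2}$. Then

$$\sum_{\lambda\in\Lambda_J}\langle YW_\lambda u,W_\lambda u\rangle\ge\tfrac12\langle Yu,u\rangle . \tag{19}$$

Next choose $Q$ containing the support of $k^*\star k$ and all but $1/16$ of the mass of $\phi_J^*\star\phi_J$. By (3) and (18),

$$\|u\|^2-\|A_Ju\|^2\le\tfrac18\|u\|^2+C_Q\langle(I-Z_Q)u,u\rangle .$$

Let $X=\chi(Z_Q)\in\mathcal X$, with $\chi$ as in Lemma 5 and supported close enough to $1$. Then

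$$\sum_{\lambda\in\Lambda_J}\langle XW_\lambda u,W_\lambda u\rangle\le\tfrac14\langle Xu,u\rangle . \tag{20}$$

Since $k^*\star k\le Cz$, Lemma 5 also gives

$$\langle Yv,v\rangle\le\|T(k)v\|^2\le C\langle Xv,v\rangle\quad\text{for }v\ge0. \tag{21}$$

Let $v\ge0$ be the part of $u_{n+m}$ whose last $m$ indices lie in $\Lambda_J$. We iterate (19) and (20) $m$ times. For fixed $m$, the errors due to the moduli tend to $0$ as $n\to\infty$. With (21), this gives

$$2^{-m}\limsup_n\langle Yu_n,u_n\rangle\le C\,4^{-m}\|f\|^2 .$$

The constant does not depend on $m$, so $\langle Yu_n,u_n\rangle\to0$.

By (6), $T(k)u_n$ is uniformly close to $u_n$ when the support of $k$ shrinks to $e$. Since $\eta$ is arbitrary, we obtain $\langle(I-Z_{Q'})u_n,u_n\rangle\to0$. By (18), $\|T_gu_n-u_n\|\to0$ for $g\in Q'$. Finally, contraction gives

$$\|S_JT_gf-S_Jf\|^2\le\sum_{m<n}\|(T_g-I)A_Ju_m\|^2+\|T_gu_n-u_n\|^2$$

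for all $J$ and $n$. The first sum tends to $0$ as $J\to\infty$, by (18). Letting $n\to\infty$ proves that $d(f,T_gf)=0$. $\square$

**Corollary 1** *On a connected group, every wavelet bank is norm preserving and invariant if and only if the commutator subgroup is relatively compact.*

*Proof:* If $\overline{[G,G]}$ is compact, the conjugates of a compact set $Q$ lie in the compact invariant set $Q\overline{[G,G]}$, so Theorem 4 applies.

Otherwise, Iwasawa's theorem [11] states that the connected group $G$ has no compact invariant neighborhood of $e$. Extend the transform of Proposition 2 with the windows $A_J=A^{J+1}$ and the wavelets $(I-A^2)^{1/2}A^{j+1}$, $j<J$. The remark after (4) and connectedness show that this is a bank. After translating its first wavelets as in Theorem 3, it is still a bank and no longer preserves norms. $\square$

The lamplighter example shows that amenability together with a compact invariant neighborhood does not force invariance. For disconnected groups, we have not determined whether the hypothesis of Theorem 4 is necessary.

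## A Proof of Proposition 2

Fix a probability density $k\in C_c(G)$, and let $V=\{g:\|T_gk-k\|_1<1/4\}$. Let $(k_n)_{n\ge1}$ be an approximate identity of probability densities in $C_c(G)$, with $k_n^*\star k_n$ supported in $V$. Set $\phi=\sum_n2^{-n}k_n^*\star k_n$. Then $A=R(\phi)$ is positive and injective, and $\phi$ is bounded below near $e$.

The operators $M_n=A(I-A^2)^{n/2}$, $n\ge1$, have integrable kernels and satisfy $A^2+\sum_nM_n^2=I$. Choose $\epsilon_n>0$ with $\sum_n\epsilon_n^2\le1/16$. For each $n$, divide the support of $k$ into Borel cells $E_1,\dots,E_N$, with points $y_l$ such that $\|(R_y-R_{y_l})M_n\|\le\epsilon_n$ for $y\in E_l$. Let $\pi_l=\int_{E_l}k$, and define

$$W_{n,\varsigma}=2^{-N/2}\sum_l\varsigma_l\sqrt{\pi_l}\,R_{y_l}M_n,\qquad\varsigma\in\{-1,1\}^N .$$

With $w=M_nu$, we have $\sum_\varsigma|W_{n,\varsigma}u|^2=\sigma^2$, where $\sigma^2=\sum_l\pi_l|R_{y_l}w|^2$. This proves (1).

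Let $\bar\sigma^2=\int k(y)|R_yw|^2dy$. Then $\|\bar\sigma\|=\|w\|$ and $\|\sigma-\bar\sigma\|\le\epsilon_n\|u\|$. Moreover $\|R_g\bar\sigma-\bar\sigma\|^2\le\|T_gk-k\|_1\|w\|^2$, so $\|A\bar\sigma\|\ge\|w\|/2$. The inequalities of Jensen and Khintchine, with $\phi\ge0$, give

$$\sum_\varsigma\big\|A|W_{n,\varsigma}u|\big\|^2\ge\tfrac13\|A\sigma\|^2\ge\tfrac1{24}\|M_nu\|^2-\tfrac13\epsilon_n^2\|u\|^2 .$$

Summing over $n$ yields $\|Au\|^2+\|AUu\|^2\ge\|u\|^2/48$. By (5), $\|U^mf\|\to0$. $\square$

## B Proof of Lemma 2

By expanding the squares, it is enough to obtain, for unit vectors $a$ and $b$,

$$\sum_i|\langle a,e_i\rangle||\langle b,e_i\rangle|\ge\tfrac12\big(1+|\langle a,b\rangle|-\delta\big). \tag{22}$$

We may suppose that $r=\langle a,b\rangle\ge0$. Let $\zeta$ be a standard complex Gaussian vector, $X=\langle a,\zeta\rangle$ and $Y=\langle b,\zeta\rangle$. Then

$$\big||X|-|Y|\big|=\frac{|\mathrm{Re}((X+Y)\overline{(X-Y)})|}{|X|+|Y|}\le\Big|\mathrm{Re}\Big(\frac{X+Y}{|X+Y|}\,\overline{(X-Y)}\Big)\Big| .$$

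The variables $X+Y$ and $X-Y$ are independent and rotation invariant. The right side thus has mean square $\frac12E|X-Y|^2=1-r$. Hence $E|X||Y|\ge(1+r)/2$.

By homogeneity, $E|X||Y|$ is the average of the left side of (22) over orthonormal bases, for the Haar measure of the unitary group. A finitely supported probability measure approximates this average within $\delta/2$, uniformly in $a$ and $b$. The union of the corresponding bases, multiplied by the square roots of their weights, is the required frame. $\square$

## C Proof of Lemma 4

Suppose that $\Theta\ne0$. Then $a^2$ stays in a compact set as $a\to\infty$. The set $E$ of its cluster points is non-empty, symmetric and conjugation invariant. Each $c\in E$ satisfies $\Theta(yc)=-\Theta(y)$ for all $y$.

The products $cc'$ of two elements of $E$ generate a closed normal subgroup $N$, under which $\Theta$ is invariant. Hence $N$ is compact and disjoint from $E$. In the non-compact group $G/N$, the set $E$ reduces to one element $c\ne e$, and $a^2\to c$ as $a\to\infty$. For each $x\in G/N$,

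$$axa^{-1}=x^{-1}(xa)^2a^{-2}\longrightarrow x^{-1}.$$

Inversion is thus a pointwise limit of automorphisms, so $G/N$ is Abelian. The same limit then gives $x=x^{-1}$ for all $x$. Therefore $c=e$, a contradiction. $\square$

## D Proof of Lemma 5

A compactly generated group with relatively compact conjugacy classes has a relatively compact commutator subgroup [10]. This applies to the open subgroup generated by $Q$, so $|Q^n|$ grows at most polynomially.

Let $z_n$ be the $n$-th convolution power of $z$. By the Cauchy-Schwarz inequality, $z_{2n}(e)=\|z_n\|^2\ge|Q^{2n}|^{-1}$. The function $z_3$ is bounded below on $Q^4$, so $z_3\ge c\,T_gz$ for $g\in Q^2$. Convolving with $z_{2n-1}$ and evaluating at $g$ gives $z_{2n+2}(g)\ge c\,z_{2n}(e)$. Hence $z_{2n+2}\ge c'|Q^{2n}|^{-1}z$.

If $\chi=1$ on $[\theta,1]$ with $0<\theta<1$, then $t^{2n+2}\le\chi(t)+\theta^{2n+1}t$ on $[0,1]$. For $v\ge0$ it follows that

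$$\big(c'|Q^{2n}|^{-1}-\theta^{2n+1}\big)\langle Z_Qv,v\rangle\le\langle\chi(Z_Q)v,v\rangle .$$

The factor on the left is positive for large $n$. $\square$
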